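# A Short Drift Proof of the Runtime Bounds for Dynamic and Noisy OneMax

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dang-Nhu, Dardinier, Doerr, Izacard and Nogneng (GECCO 2018) bounded the expected runtime of the (1+1) EA with mutation rate $1/n$ on a OneMax function whose optimum is moved by independent, identically distributed bit masks. Their bound depends on the masks only through the probability of a change and the expected number of changed bits. We prove this bound, with all constants and for all parameter values, by one application of additive drift. The proof examines a single iteration and needs no phases, auxiliary process or restarts. It adds two potential functions whose drifts sum to at least one by Bernoulli's inequality. We also derive the companion bound for noisy OneMax from a stronger estimate, assuming that both search points are evaluated afresh in each iteration and that a wrong comparison has probability less than one.

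**Keywords:** dynamic optimization; noisy optimization; runtime analysis; drift analysis

## 1 INTRODUCTION

An evolutionary algorithm can often find an optimum that keeps moving, or that it sees only through noise. Proving this is awkward even for the (1+1) EA on OneMax. Close to the optimum, improvements are so rare that the disturbance outweighs them, and the expected progress is negative.

Dang-Nhu et al. [1] handle this by cutting the run into phases. The argument for their main result, Theorem 5 of [1], has four parts:

1. A multiplicative drift analysis, adapted to a non-optimal target, bounds the time to reach an equilibrium level $k$.
2. An auxiliary process is shown by induction to dominate the undisturbed algorithm.
3. This yields the probability of going from level $k$ to the optimum in a period without disturbance.
4. A restart argument adds up the failed attempts and the times needed to return to level $k$.

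In this work we replace these parts by one drift computation. Let $\ell$ be the distance to the optimum. For a suitable $v\in(0,1)$ we give two explicit potential functions. The first is a sum whose drift telescopes to at least $(1-v)^{\ell-k}$. The second is concave and has drift at least $\min\{1,v(\ell-k)\}$. Bernoulli's inequality gives
$$(1-v)^{\ell-k}+\min\{1,\,v(\ell-k)\}\ \ge\ 1$$
on both sides of the equilibrium. So the additive drift theorem applies to the whole run, and we never have to ask where a failed attempt leaves the process. An elementary estimate then puts the result into the exact form of [1].

*Organization of the paper.* Section 2 contains the complete proof of the main theorem. Section 3 treats the noisy counterpart, Theorem 11 of [1], and is not needed for Section 2. No result of [1] is used in the proofs.

## 2 DYNAMIC OPTIMIZATION

### 2.1 Previous Work and Our Results

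#### 2.1.1 Previous Work

Droste [3, 4] analyzed the 1-bit and the bitwise dynamics through the underlying Markov chains. Kötzing, Lissovoi and Witt [9] treated the bitwise dynamics with their headwind drift theorem. The idea of overcoming the negative drift of this problem by a rescaled potential is theirs.

The general model and the bound (1) below are due to [1], and we know of no other proof of this bound. Sudholt [12] independently used disturbance-free periods in a very short restart argument. His periods have to cover an optimization from the worst starting point, which takes $\Theta(n\log n)$ iterations on OneMax, so that argument does not give (1). Doerr [2] uses restarts to prove exponential upper bounds.

We take from [1] the level $k$ and the comparison with independent repairs at rate $1/(en)$, which we need for one iteration only. Our concave potential is a truncated form of the variable drift potential [8, 11]. Turning a multi-step estimate into a one-step drift by a telescoping sum is a standard device for Markov chains [10]. Our contribution is the choice of two potentials that fit together to give (1).

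#### 2.1.2 Our Results

Let $p_D<1$ be the probability that the optimum moves in an iteration, and let $E_D$ be the expected number of its bits that change. We prove that for every initial search point and every integer $t\ge1$, the runtime $T$ satisfies
$$E[T]\ \le\ en(\ln n+1)+\frac{t+enE_D}{(1-p_D)^t\left(1-\left(1-\frac1{en}\right)^t\right)^{\lceil enE_D\rceil}}.\tag{1}$$

The proof also settles a point left open by the outline printed in [1]. There, the summand $enE_D$ pays for the return to the equilibrium after a change. Conditional on occurring, however, a change has expected size $E_D/p_D$. For the 1-bit dynamics with $p_D=1/(en)$, for example, we have $enE_D=1$, while a return from distance 2 to distance 1 takes $\Omega(n)$ expected iterations. The stated numerator therefore needs an argument beyond that outline. Our proof involves no return times and shows that (1) holds as stated.

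### 2.2 Runtime Analysis for Dynamic OneMax

#### 2.2.1 The Model and Notation

We use the formulation of [1, 3], in which the changes act on the search point and the optimum stays fixed. The cost $c(x)$ of $x\in\{0,1\}^n$ is its number of zeros. Let $D$ be any distribution on $\{0,1\}^n$, and let $x_0$ be arbitrary. One iteration turns $x_i$ into $x_{i+1}$ as follows.

1. Create $y$ from $x_i$ by flipping each bit independently with probability $1/n$.
2. Let $y'=y$ if $c(y)\le c(x_i)$, and $y'=x_i$ otherwise.
3. Draw $m\sim D$ independently of everything else, and set $x_{i+1}=y'\oplus m$.

Let $p_D=\Pr[m\ne(0,\dots,0)]$, $E_D=E[\|m\|_1]$ and $T=\inf\{i\ge0\mid c(x_i)=0\}$. Throughout, $0^0=1$ and
$$a=\frac1{en},\qquad b=1-\frac1n,\qquad s_j=1-(1-a)^j .$$
Thus $s_0=0$ and $s_{j+1}=a+(1-a)s_j$. We use that $b^j\ge1/e$ for $0\le j\le n-1$. We also use Bernoulli's inequality $(1+z)^u\ge1+uz$, which holds for $z>-1$ and all integers $u$, including negative ones.

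When we consider one iteration, we condition on the whole history. We write $\ell\ge1$ for the current cost and $X'$ for the next cost. The *drift* of a function $g$ is $g(\ell)-E[g(X')]$.

**Lemma 1** (additive drift [7]). *If $g:\{0,\dots,n\}\to\mathbb R_{\ge0}$ has drift at least $\delta>0$ whenever $\ell\ge1$, then $E[T]\le g(c(x_0))/\delta$.*

Indeed, summing the drift condition gives $\delta E[\min\{T,N\}]\le g(c(x_0))$ for every $N$.

#### 2.2.2 One Iteration

**Lemma 2.** *For all $\ell\ge1$ and $j\ge0$,*
$$\text{(i)}\quad E[\ell-X']\ge\frac{\ell}{n}\,b^{n-\ell}-E_D,\qquad\qquad\text{(ii)}\quad E\big[s_j^{X'}\big]\ge(1-p_D)\,s_{j+1}^{\ell}.$$

*Proof.* Let $Z=\ell-c(y')\ge0$ be the gain from mutation and selection. Then $X'\le\ell-Z+\|m\|_1$, with equality if $m=(0,\dots,0)$.

(i) With probability $b^{n-\ell}$ the mutation flips no one-bit. In this case $Z$ is the number of flipped zeros, which has mean $\ell/n$.

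(ii) Let $B\sim\mathrm{Bin}(\ell,a)$. For $1\le r\le\ell$, flipping exactly $r$ zeros and nothing else gives
$$\Pr[Z=r]\ge\binom{\ell}{r}n^{-r}b^{n-r}\ge\binom{\ell}{r}a^r\ge\Pr[B=r].$$
The function $r\mapsto s_j^{\ell-r}$ is smallest at $r=0$. Hence
$$E\big[s_j^{\ell-Z}\big]\ge E\big[s_j^{\ell-B}\big]=(a+(1-a)s_j)^\ell=s_{j+1}^\ell .$$
Independently of $Z$, the mask is zero with probability $1-p_D$. ∎

#### 2.2.3 One Potential for the Whole Run

**Theorem 3.** *Let $0<p_D<1$, and let $t\ge1$ be an integer. Put $k=\lceil enE_D\rceil\ge 1$, $q=1/(1-p_D)$, $s=s_t$ and $v=1-s$. Then for every $x_0$,*
$$E[T]\ \le\ en(\ln n+kv)+s^{-k}\sum_{j=1}^{t}q^j .$$

*Proof.* We apply Lemma 1 to $f+h$, where
$$f(\ell)=s^{-k}\sum_{j=0}^{t-1}q^{t-j}\big(1-s_j^\ell\big),\qquad h(\ell)=\sum_{r=1}^{\ell}d_r,\qquad 
d_r=\begin{cases}en\,v&\text{if }r\le k,\\[2pt] en\min\left\{v,\dfrac{b^{r-k}}{r-k}\right\}&\text{if }r>k.\end{cases}$$
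Fix $\ell\ge1$ and let $u=\ell-k$. By Lemma 2(ii) and $s_0=0$,
$$f(\ell)-E[f(X')]\ \ge\ s^{-k}\sum_{j=0}^{t-1}\big(q^{t-j-1}s_{j+1}^\ell-q^{t-j}s_j^\ell\big)\ =\ s^{\ell-k}=(1-v)^u .$$

Let $\Delta=E[\ell-X']$. Lemma 2(i) gives
$$en\Delta\ge e\ell b^{n-\ell}-k\ge u,\qquad\text{and, if }u\ge1,\qquad b^u\,en\Delta\ge e\ell b^{n-k}-k\ge u .$$
Since the $d_r$ are non-increasing, $h(\ell)-h(X')\ge d_\ell(\ell-X')$ for every value of $X'$. Therefore
$$h(\ell)-E[h(X')]\ \ge\ d_\ell\,\Delta\ \ge\ \min\{vu,1\}.$$

As $(1-v)^u\ge\max\{1-vu,0\}$, the drift of $f+h$ is at least 1. Finally, $f\le s^{-k}\sum_{j=1}^tq^j$, and $h\le en(kv+\ln n)$ because $\sum_{r\ge1}b^r/r=-\ln(1-b)=\ln n$. ∎

#### 2.2.4 Upper Bound on the Expected Hitting Time

**Theorem 4** (Theorem 5 of [1]). *Inequality (1) holds for all $n\ge1$, all $D$ with $p_D<1$, all $x_0$ and all integers $t\ge1$.*

*Proof.* If $p_D=0$, the cost never increases, and it decreases with probability at least $a\ell$. So $E[T]\le\sum_{\ell=1}^nen/\ell\le en(\ln n+1)$.

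Now let $p_D>0$ and use the notation of Theorem 3. The last term of (1) is $F(t)=(t+enE_D)q^ts_t^{-k}$. Since $F(t)\ge t$, it has a minimum over the positive integers, and we may assume that $t$ attains it. If $kv\le1$, then Theorem 3 gives (1) at once.

Suppose that $kv>1$. Then $k\ge2$, so $enE_D>1$. From $s\le at$ and $F(t)\le F(t+1)$ we get
$$1+\frac{kv}{t}\le\Big(1+\frac{av}{s}\Big)^k=\Big(\frac{s_{t+1}}{s_t}\Big)^k\le q\Big(1+\frac1t\Big),$$
that is, $kv-1\le(t+1)(q-1)$. From $(k-1)v>s$ we get $s^{1-k}=(1+v/s)^{k-1}\ge2$, and so $en\le t/s\le\frac t2s^{-k}$. Multiplying these two estimates gives
$$en(kv-1)\ \le\ s^{-k}\sum_{j=0}^{t}(t-j)(q-1)\ \le\ s^{-k}\sum_{j=0}^{t}(q^t-q^j).$$
Theorem 3 now yields $E[T]\le en(\ln n+1)+(t+1)q^ts^{-k}$. This implies (1), since $enE_D>1$. ∎

Excluding $p_D=1$ and $t=0$ loses nothing. In these cases the denominator in (1) vanishes, unless $t=E_D=0$, which the first paragraph of the proof covers.

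## 3 NOISY OPTIMIZATION

### 3.1 Previous Work and Our Results

#### 3.1.1 Previous Work

Droste [5] determined how much 1-bit noise the (1+1) EA tolerates on OneMax. Gießen and Kötzing [6] extended this to general noise models by drift analysis. Theorem 11 of [1] gives an explicit bound, obtained with the same phases as in the dynamic case.

#### 3.1.2 Our Results

Here one concave potential suffices. It is the expected hitting time of a pessimistic birth-and-death chain, in the spirit of [3, 6, 9], and we claim no novelty for this technique. Evaluating it gives a bound without a free parameter, which implies Theorem 11 of [1] and improves the constants in its asymptotic form.

#### 3.1.3 Noise Model

As in [1], there is no mask, and the offspring $y$ replaces $x_i$ if $\tilde c(y)\le\tilde c(x_i)$. The noisy costs $\tilde c$ are sampled afresh and independently in each iteration, with distributions that depend only on the evaluated point. The runtime $T$ still refers to the true cost. We assume that
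$$p=p_{inv}=\max\big\{\Pr[\tilde c(x)\le\tilde c(y)]\ \big|\ c(x)>c(y)\big\}<1 .$$

### 3.2 Runtime Analysis for Noisy OneMax

#### 3.2.1 A Concave Potential

**Theorem 5.** *Let $p<1$, $\xi=ep/(1-p)$ and $W=(1+\xi)^n$. Then for every $x_0$,*
$$E[T]\le\frac{en}{1-p}\,(\ln n+W).$$

*Proof.* A better offspring is created with probability at least $a\ell$ and is then accepted with probability at least $1-p$. A worse offspring is accepted with probability at most $p$, and it raises the cost by at most the number of flipped ones. Hence
$$\Pr[X'<\ell]\ge(1-p)a\ell,\qquad E[\max\{X'-\ell,0\}]\le p\,\frac{n-\ell}{n}=(1-p)a\,\xi(n-\ell).$$
For $1\le r\le n+1$, let
$$w_r=\int_0^1(1-z)^{r-1}(1+\xi z)^{n-r}\,dz .$$
These numbers are positive and decreasing. Integration by parts gives $\ell w_\ell=1+\xi(n-\ell)w_{\ell+1}$. So $g(\ell)=w_1+\dots+w_\ell$ has drift at least
$$w_\ell\Pr[X'<\ell]-w_{\ell+1}E[\max\{X'-\ell,0\}]\ \ge\ (1-p)a .$$
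By convexity, $(1+\xi z)^n\le1+(W-1)z$ on $[0,1]$. Thus $w_r\le\frac1r+\frac{W-1}{r(r+1)}$ and $g\le\ln n+W$. Lemma 1 completes the proof. ∎

*Remark.* In the dynamic model with $p_D<1$, we have $\Pr[X'<\ell]\ge(1-p_D)a\ell$ and $E[\max\{X'-\ell,0\}]\le E_D$. Put $\mu=enE_D/(1-p_D)$ and $w_r=\int_0^1(1-z)^{r-1}e^{\mu z}dz$. Then $\ell w_\ell=1+\mu w_{\ell+1}$, and the same computation gives $E[T]\le\frac{en}{1-p_D}(\ln n+e^\mu)$. If $E_D\le C\ln(n)/n$ for a constant $C>0$, this is at most $(e+o(1))n^{1+eC}$, which is the exponent obtained in [3] for the 1-bit dynamics. This bound does not replace (1), which can be far smaller when changes are rare but large.

#### 3.2.2 Upper Bound on the Expected Hitting Time

**Corollary 6** (Theorem 11 of [1]). *Let $p<1$, $k=\lceil enp/(1-p)\rceil$ and $\rho=1-p(1-b^n)$. For every $x_0$ and every integer $t\ge1$,*
$$E[T]\le\frac{en(\ln n+1)}{1-p}+\frac{t+en/(1-p)}{\rho^t\,s_t^{k}} .$$
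*Moreover, if $p\to0$ as $n\to\infty$, then $E[T]\le\frac{en\ln n}{1-p}+(e+o(1))\,n\exp\big(enp+O(np^2)\big)$.*

The asymptotic bound in [1, Section 3.1.2] has the larger constants $\gamma\approx8.64$ and $\beta\approx2.96$ in place of the two factors $e$ in the last term.

*Proof.* The second claim follows from Theorem 5 and $W\le e^{n\xi}$. For the first, it suffices to show $W\le\rho^{-t}s_t^{-k}$.

Let $\lambda=1/(1-p)$. Then $1+\xi=\lambda(1+(e-1)p)$ and $(1-p)\ln\lambda\le p$. Hence
$$\ln W\le n\big(\ln\lambda+(e-1)p\big)\le enp\Big(1+\frac{\ln\lambda}{e}\Big).\tag{2}$$

Let $\kappa=0.55$. We have $(1-a)(1-b^n)\ge\kappa$: the product exceeds $0.61$ for $n=1,2$, and it is at least $(1-\frac1{3e})(1-\frac1e)>0.554$ for $n\ge3$. With $v=(1-a)^t$ we have $\ln(1/v)\le ta/(1-a)$. Consequently $t\ln(1/\rho)\ge tp(1-b^n)\ge enp\,\kappa\ln(1/v)$. Since $k\ge enp\lambda$,
$$\ln\big(\rho^{-t}s_t^{-k}\big)\ge enp\Big(\kappa\ln\frac1v+\lambda\ln\frac1{1-v}\Big)\ge enp\,\varphi(\lambda),\tag{3}$$
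where $\varphi(\lambda)=(\lambda+\kappa)\ln(\lambda+\kappa)-\lambda\ln\lambda-\kappa\ln\kappa$ is the minimum of the bracket over $v\in(0,1)$.

Now $\varphi(1)=1.008\ldots>1$. For $\lambda\ge1$, concavity of the logarithm gives
$$\varphi'(\lambda)=\ln\Big(1+\frac\kappa\lambda\Big)\ge\frac{\ln(1+\kappa)}{\lambda}\ge\frac1{e\lambda}.$$
Thus $\varphi(\lambda)\ge1+(\ln\lambda)/e$, and the claim follows from (2) and (3). ∎
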